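# The Communication Complexity of Federated Random Reshuffling with Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Malinovsky and Richtárik (2022) combined shuffled local epochs with compression and two variance reduction mechanisms. Their guarantee retains a client drift term, which costs $\sqrt\kappa Z$ communication rounds. Here $\kappa$ is the condition number, and $Z$ is the heterogeneity at the optimum divided by $\mu\sqrt\varepsilon$. Under the same assumptions on the functions and the compressor, we determine how many rounds this problem requires. Our method converges linearly to the exact solution, works with any data order, and allows partial participation. With $M$ clients and compression parameter $\omega$, heterogeneity costs it at most $\mathcal O(Z+\omega\min\{Z^2/M,\,Z/\sqrt M\})$ rounds, whatever the value of $\kappa$. This improves polynomially on the bound for ADIANA when $Z\ll\sqrt\kappa$, and our full bound recovers the rate of ADIANA at high accuracy. We prove a lower bound for arbitrary randomized methods with exact local proximal oracles. From a cold start, the two bounds match up to a constant factor and an additive logarithm of the initial distance.

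## 1 Introduction

Fitting a supervised model to data held by $M$ clients, each with $n$ samples, leads to the problem

$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1M\sum_{m=1}^M g_m(x)\Big],\qquad g_m(x)=\frac1n\sum_{i=1}^n f_{m,i}(x).\tag{1}$$

We take the losses to be $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$. The goal is a point $\hat x$ with $\mathbb E\|\hat x-x_*\|^2\le\varepsilon$, where $x_*$ solves (1). Heterogeneity is measured only at the solution:

$$\zeta_*^2=\frac1M\sum_{m=1}^M\|\nabla g_m(x_*)\|^2.$$

For upper bounds $\zeta\ge\zeta_*$ and $R\ge\|x_0-x_*\|$, we write $Z=\zeta/(\mu\sqrt\varepsilon)$.

**Shuffled local epochs.** Clients can save communication by training locally between messages. They usually sample without replacement, with either a new permutation in each epoch (Random Reshuffling, RR) or a single permutation (Shuffle Once, SO). Mishchenko et al. (2020) analyzed both schemes, and Mishchenko et al. (2021) introduced the federated version FedRR. Its complexity contains the term $\sqrt\kappa Z$. A recent survey still lists this as the best bound for FedRR (Emmanouilidis, 2026).

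**Compression and variance reduction.** Compression shortens messages but adds noise, which the learned shifts of DIANA remove (Mishchenko et al., 2019). The method FedCRR-VR-2 of Malinovsky and Richtárik (2022) combines such shifts with the variance-reduced epochs of Malinovsky et al. (2021). With local stepsize $\gamma$, its analysis gives a contraction of order at most $\min\{1/(\omega+1),\gamma\mu n\}$ per round. The limiting error is of order at least $\gamma^2n^2\kappa\zeta_*^2$. Its authors leave open the removal of this error and the extension to partial participation. Sadiev et al. (2022) later proposed Q-NASTYA and DIANA-NASTYA, whose round complexities are linear in $\kappa$.

**Acceleration and lower bounds.** ADIANA (Z. Li et al., 2020) needs $\tilde{\mathcal O}(\omega+(1+\omega/\sqrt M)\sqrt\kappa)$ rounds. He et al. (2023) proved this rate and showed it to be optimal among linear-spanning methods when heterogeneity is unrestricted. Methods that combine local training and compression, such as LoCoDL (Condat et al., 2025), also scale with $\sqrt\kappa$. These bounds do not improve polynomially when $\zeta_*$ is small. Woodworth et al. (2020) gave lower bounds involving $\zeta_*$ without compression.

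**Proximal smoothing.** Proximal local objectives are familiar from FedProx (T. Li et al., 2020). Smoothing followed by acceleration is due to Nesterov (2005). It was applied through Moreau envelopes to Lipschitz problems by Arjevani and Shamir (2015) and Woodworth and Srebro (2016). Allen-Zhu and Hazan (2016) showed that changing the smoothing geometrically saves a logarithm.

Some special cases of our bound have known counterparts. Without compression, a rate of order $Z$ follows from accelerated dual methods (see Uribe et al., 2021), and we do not claim it as new. With one sampled client per round, the stochastic proximal point method needs $\tilde{\mathcal O}(1+Z^2)$ rounds (Khaled and Jin, 2023). Woodworth and Srebro obtain an analogue of $\sqrt M Z$ with a global Lipschitz constant in place of $\zeta_*$. Our subject is the joint dependence on $\omega$, $M$, $\kappa$ and $\zeta_*$ for general unbiased compressors.

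## 2 Contributions

Define $A=\sqrt\kappa\,\log(1+Z/\sqrt\kappa)$, which satisfies $A\le Z$, and

$$\mathcal T=\frac\omega M\log\frac{R^2}\varepsilon+A+\omega\log\Big(1+\frac{Z^2}M\Big)+\omega\min\Big\{\frac A{\sqrt M},\frac{Z^2}M\Big\}.\tag{2}$$

**Accelerated compressed FedRR.** We add a proximal term to the local epochs of FedCRR-VR-2 and momentum to the server. The resulting method converges to a neighborhood at an accelerated rate. Both the rate and the neighborhood can be bounded without reference to $L$ (Theorem 1).

**Multistage compressed FedRR.** Doubling the proximal parameter from stage to stage removes the neighborhood (Theorem 2). The method reaches accuracy $\varepsilon$ in

$$\mathcal O\big(\mathcal T+\log(R^2/\varepsilon)\big)$$

rounds, with no hidden logarithms. It covers partial participation and does not need to know $\zeta_*$ or $R$.

The first term of (2) is the cost of forgetting the starting point. Its factor is $\omega/M$, where FedCRR-VR-2 and ADIANA have $\omega$. The second term is the cost of reconciling the clients, and it replaces $\sqrt\kappa Z$. The third is the cost of averaging heterogeneous vectors through the compressor. The fourth is the delay that compression adds to reconciliation.

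For example, let $\omega=M$ and $1\le Z\le\min\{\sqrt M,\sqrt\kappa\}$. We need $\tilde{\mathcal O}(Z^2)$ rounds. The earlier bounds are $M+\sqrt\kappa Z$ for FedCRR-VR-2, $\kappa$ for Q-NASTYA, and $M+\sqrt{M\kappa}$ for ADIANA.

**Matching lower bound.** When $R\ge\zeta/\mu$, every method needs $\Omega(\mathcal T)$ rounds in high dimension for a suitable compressor (Theorem 3). No span assumption is made, and clients may solve proximal subproblems exactly.

**Table 1.** Communication rounds, with logarithmic factors omitted and $\bar Z=\min\{Z,\sqrt\kappa\}$.

| Method | Rounds | Linear convergence to $x_*$ | Bounded as $\kappa\to\infty$ |
|---|---|---|---|
| FedCRR-VR-2 $^{(a)}$ | $1+\omega+\sqrt\kappa Z$ | no | no |
| Q-NASTYA $^{(b)}$ | $(1+\frac\omega M)\kappa+\frac\omega MZ^2$ | no | no |
| DIANA-NASTYA $^{(b)}$ | $\omega+(1+\frac\omega M)\kappa$ | in the limit | no |
| ADIANA | $\omega+(1+\frac\omega{\sqrt M})\sqrt\kappa$ | yes | no |
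| **Algorithm 2** | $1+\frac\omega M+\bar Z+\omega\min\{\frac{Z^2}M,1+\frac{\bar Z}{\sqrt M}\}$ | yes | yes |

$^{(a)}$ This is a favorable reading, in which $\gamma$ is tuned freely. The theorem also requires $n\gtrsim\kappa^3$. Its printed statement drops a factor $\sum_{j<n}(1-\gamma\mu)^j$ that appears in its proof. We keep that factor, since Theorem 3 rules out the bound without it.

$^{(b)}$ These rates hold as the local stepsize tends to zero. They need strong convexity of $f$ only.

## 3 Preliminaries

### 3.1 Smooth and strongly convex functions

**Assumption 1.** Every $f_{m,i}$ is $L$-smooth and $\mu$-strongly convex.

The Bregman divergence of $\varphi$ is $D_\varphi(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle$.

### 3.2 Compression and participation

**Assumption 2.** The compressor satisfies $\mathbb E\,\mathcal C(x)=x$ and $\mathbb E\|\mathcal C(x)\|^2\le(\omega+1)\|x\|^2$ for all $x$. Different calls use independent randomness.

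In one *round*, each client sends one compressed vector. As in Malinovsky and Richtárik (2022), messages from the server are not compressed. We allow several local epochs between rounds and count them separately.

Partial participation fits this model. Suppose that each client is active in each round independently with probability $\varrho$. Let active clients send $\mathcal C(x)/\varrho$, and read missing messages as zero. This is a compressor with parameter

$$\omega_\varrho=(\omega+1)/\varrho-1.\tag{3}$$

### 3.3 Smoothed problem reformulation

For $\lambda\ge\mu$, define the Moreau envelopes

$$g_m^\lambda(y)=\min_v\Big\{g_m(v)+\frac\lambda2\|v-y\|^2\Big\},\qquad f^\lambda=\frac1M\sum_m g_m^\lambda.$$

Let $p_m^\lambda(y)$ attain the minimum, and let $x_\lambda$ minimize $f^\lambda$. We use the notation

$$L_\lambda=\min\{L,\lambda\},\qquad\Delta_\lambda(y)=f^\lambda(y)-f^\lambda(x_\lambda),\qquad N_\lambda(y)=\frac1M\sum_m\|\nabla g_m^\lambda(y)\|^2.$$

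The next lemma shows that $\zeta_*$ controls the error of smoothing.

**Lemma 1.** Under Assumption 1, for all $\lambda\ge\mu$ and $y\in\mathbb R^d$:

(a) $\|x_\lambda-x_*\|^2\le\dfrac{\zeta_*^2}{4\mu\lambda}$.

(b) $N_\lambda(y)\le4\lambda\min\{\Delta_\lambda(y),D_{f^\lambda}(x_\lambda,y)\}+2\zeta_*^2$.

(c) $\Delta_{2\lambda}(y)\le\Delta_\lambda(y)+\dfrac{N_\lambda(y)}{2\lambda}$ and $\dfrac1M\sum_m\|\nabla g_m^{2\lambda}(y)-\nabla g_m^\lambda(y)\|^2\le\dfrac{L_{2\lambda}}{2\lambda}N_\lambda(y)$.

### 3.4 Random Reshuffling, Shuffle Once

On receiving $y$, client $m$ must compute a local model $\tilde p_m$ that satisfies, conditionally on the past,

$$\mathbb E\|\tilde p_m-p_m^\lambda(y)\|^2\le\frac\mu{100\lambda}\|y-p_m^\lambda(y)\|^2.\tag{4}$$

It starts at $y$ and repeats the following epoch. For a permutation $\pi$, the epoch maps $v^0$ to $v^n$ by

$$v^{i+1}=v^i-\gamma\big(\nabla f_{m,\pi_i}(v^i)-\nabla f_{m,\pi_i}(v^0)+\nabla g_m(v^0)+\lambda(v^i-y)\big),\quad i=0,\dots,n-1.\tag{5}$$

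Apart from the last term, this is the local epoch of FedCRR-VR-2.

**Lemma 2.** Let Assumption 1 hold and put $\kappa_\lambda=(L+\lambda)/(\mu+\lambda)$. Set $\nu=n$ under RR, and $\nu=n^2$ under SO or any other order. With $\gamma=\big((L+\lambda)\sqrt{2\nu\kappa_\lambda}\big)^{-1}$, condition (4) holds after

$$\mathcal O\Big(\Big(1+\frac{\sqrt{\nu\kappa_\lambda^3}}n\Big)\log\frac{100\lambda}\mu\Big)$$

epochs.

Our communication bounds use only (4), so any other local solver that meets it can be substituted.

## 4 Accelerated Compressed Federated Random Reshuffling

We first keep $\lambda$ fixed. The scaled model update $\lambda(y-\tilde p_m)$ approximates $\nabla g_m^\lambda(y)$, and the server uses these updates in an accelerated method. The momentum is that of loopless Katyusha (Allen-Zhu, 2017; Kovalev et al., 2020), which ADIANA also uses. Unlike in ADIANA, clients never evaluate anything at the anchor $w_t$.

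Shifts are learned only when $\lambda>\mu M$. Learning them takes about $\omega$ rounds, and for smaller $\lambda$ the average over clients already suppresses the compression noise. The parameters are

$$\theta=\frac18\sqrt{\frac\mu{L_\lambda}},\qquad\alpha=\max\Big\{\theta,\frac1{8\sqrt M}\Big\},\qquad r=\max\Big\{1,\Big\lceil1024\,\omega\alpha\min\Big\{1,\frac\lambda{\mu M}\Big\}\Big\rceil\Big\}.\tag{6}$$

> **Algorithm 1** (FedCRR-A)
>
> **Input:** $\lambda\ge\mu$, a point $v$, and shifts $h_{0,m}$.
>
> Set $x_0=z_0=w_0=v$ and $K=\lceil48/\theta\rceil$. For $t=0,\dots,K-1$:
>
> 1. The server sends $y_t=\theta z_t+\alpha w_t+(1-\theta-\alpha)x_t$.
> 2. Client $m$ computes $\tilde p_m$ satisfying (4) at $y_t$ and sets $u_{t,m}=\lambda(y_t-\tilde p_m)$.
> 3. Over $r$ rounds, it sends independent compressions of $u_{t,m}-h_{t,m}$. Call their average $q_{t,m}$.
> 4. If $\lambda>\mu M$, set $h_{t+1,m}=h_{t,m}+\alpha q_{t,m}$. Otherwise set $h_{t+1,m}=h_{t,m}$.
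> 5. The server forms $G_t=\frac1M\sum_m(h_{t,m}+q_{t,m})$ and sets
> $$z_{t+1}=(1-\theta)z_t+\theta\Big(y_t-\frac4\mu G_t\Big),\qquad x_{t+1}=y_t+\theta(z_{t+1}-z_t).$$
> 6. Using an independent coin, it sets $w_{t+1}=x_t$ with probability $\alpha/2$, and $w_{t+1}=w_t$ otherwise.
>
> **Output:** $w_K$ and the shifts $h_{K,m}$.

Under partial participation, a client that is inactive for a whole iteration has $q_{t,m}=0$ and does no work.

To state the guarantee, let

$$H_\lambda(w,h)=\frac1M\sum_m\|h_m-\nabla g_m^\lambda(w)\|^2,\qquad c_\lambda=\begin{cases}0,&\lambda\le\mu M,\\[2pt]\dfrac1{16\max\{\mu M,L_\lambda\}},&\lambda>\mu M.\end{cases}$$

**Theorem 1.** Let Assumptions 1 and 2 hold. If $\lambda\le\mu M$, let the input shifts be zero. Then the iterates of Algorithm 1 satisfy

$$\mathbb E\Psi_t\le\Big(1-\frac\theta6\Big)^t\Psi_0+\frac{3\zeta_*^2}{2\lambda},$$

where

$$\Psi_t=\Delta_\lambda(x_t)+\Big(2+\frac\theta\alpha\Big)\Delta_\lambda(w_t)+\frac\mu8\|z_t-x_\lambda\|^2+c_\lambda H_\lambda(w_t,h_t).$$

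**Corollary 1.** Put $V_\lambda(v,h)=\Delta_\lambda(v)+c_\lambda H_\lambda(v,h)$. Under the conditions of Theorem 1,

$$\mathbb EV_\lambda(w_K,h_K)\le\frac1{500}V_\lambda(v,h_0)+\frac{3\zeta_*^2}{2\lambda}.$$

The number of rounds is

$$\mathcal O\bigg(\sqrt{\frac{L_\lambda}\mu}+\omega\min\Big\{1,\frac\lambda{\mu M}\Big\}+\omega\min\Big\{\sqrt{\frac{L_\lambda}{\mu M}},\frac\lambda{\mu M}\Big\}\bigg).\tag{7}$$

## 5 Multistage Compressed Federated Random Reshuffling

A call with small $\lambda$ is cheap but leaves a large neighborhood. We therefore use $\lambda=\mu$ to forget the starting point, and then double $\lambda$ repeatedly.

> **Algorithm 2** (FedCRR-MS)
>
> **Input:** a point $x_0$ and integers $S_0,S\ge0$.
>
> 1. Set $v=x_0$ and $h_m=0$ for all $m$.
> 2. Repeat $S_0$ times: $(v,h)\leftarrow\text{FedCRR-A}(\mu,v,h)$.
> 3. For $s=1,\dots,S$: $(v,h)\leftarrow\text{FedCRR-A}(2^s\mu,v,h)$.
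>
> **Output:** $\hat x=v$.

**Theorem 2.** Let Assumptions 1 and 2 hold. For all $n$, $M$ and $\omega$, the output of Algorithm 2 satisfies

$$\mathbb E\|\hat x-x_*\|^2\le8\cdot2^{-S_0-2S}\|x_0-x_*\|^2+33\cdot2^{-S}\frac{\zeta_*^2}{\mu^2}.$$

By (7), no stage costs more than $\mathcal O(\omega+(1+\omega/\sqrt M)\sqrt\kappa)$ rounds. Convergence to $x_*$ is therefore linear, at the rate of ADIANA. The early stages are much cheaper, which gives the following complexity.

**Corollary 2.** Let Assumptions 1 and 2 hold and let $\varepsilon\le R^2/2$. With $S_0=\lceil\log_2(16R^2/\varepsilon)\rceil$ and $S=\lceil\log_2(1+66Z^2)\rceil$, Algorithm 2 achieves $\mathbb E\|\hat x-x_*\|^2\le\varepsilon$ in

$$\mathcal O\big(\mathcal T+\log(R^2/\varepsilon)\big)$$

rounds. Under partial participation, replace $\omega$ by $\omega_\varrho$ from (3). The work of each client is bounded as follows.

(a) Under RR with $n\ge\kappa^3$, it runs $\mathcal O\big((\log(R^2/\varepsilon)+A)\log(2+Z)\big)$ epochs of the form (5).

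(b) For any $n$ and any order, with Nesterov's method as the local solver, it makes $\mathcal O\big(\sqrt\kappa\,(S_0+S)\log(2\kappa+Z)\big)$ passes over its data.

Part (a) covers the large-$n$ regime of FedCRR-VR-2 and shows that the factor $\sqrt\kappa$ also disappears from the epoch count. Part (b) is, up to logarithms, the local work of accelerated gradient descent.

The values of $\zeta_*$ and $R$ need not be known. Given a budget of rounds, assign half of it to each loop and take $S_0$ and $S$ as large as possible. The bound of Theorem 2 decreases in both, so this loses only a constant factor in rounds.

## 6 Lower Bounds

A *$(T,Q)$-method* runs for $T$ rounds and may use shared randomness. In each round, every client makes at most $Q$ adaptive oracle calls. A call returns a value, a gradient or an exact proximal point of $g_m$ or of one $f_{m,i}$. The client then passes an arbitrary vector to the compressor. The server sees the compressed vectors, may send back anything, and finally outputs $\hat x$.

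The *erasure compressor* returns $(\omega+1)x$ with probability $1/(\omega+1)$ and $0$ otherwise. It satisfies Assumption 2.

**Theorem 3.** Let $M\ge2$, $n\ge1$, $\kappa\ge2$, $\omega\ge0$, $Z\ge6$ and $R\ge\zeta/\mu$. Fix $T$ and $Q$, and let $d$ be even and sufficiently large. Suppose that a $(T,Q)$-method with the erasure compressor achieves $\mathbb E\|\hat x-x_*\|^2\le\varepsilon$ on every problem satisfying Assumption 1, $\zeta_*\le\zeta$ and $\|x_0-x_*\|\le R$. Then $T\ge c\,\mathcal T$ for an absolute constant $c>0$.

We have $A\ge\log(1+Z)$ and $\log(R^2/\varepsilon)=2\log Z+2\log(\mu R/\zeta)$. Hence Corollary 2 and Theorem 3 differ only by a constant factor and $\mathcal O(\log(\mu R/\zeta))$ additional rounds. This additive gap vanishes when $\omega\ge M$ or $R=\mathcal O(\zeta/\mu)$. Apart from the cost of the starting point, the optimal number of rounds has four regimes:

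| | $Z\le\sqrt M$ | $Z\ge\sqrt M$ |
|---|---|---|
| $Z\le\sqrt\kappa$ | $Z+\frac\omega MZ^2$ | $(1+\frac\omega{\sqrt M})Z$ |
| $Z\ge\sqrt\kappa$ | $A+\frac\omega MZ^2$ | $(1+\frac\omega{\sqrt M})A+\omega\log(1+\frac{Z^2}M)$ |

The same construction explains why part (a) of Corollary 2 is stated only for RR.

**Proposition 1.** Let $M=1$, let $n$ be even, and let $\kappa>1$. Consider a method that makes $E$ passes in a single uniformly random order, with a bounded number of oracle calls to the current sample at each visit. In sufficiently large even dimension, some problem satisfying Assumption 1, with $x_*\ne x_0$, has

$$\mathbb E\|\hat x-x_*\|^2\ge2^{-n-2}\exp\Big(-\frac{16E+4}{\sqrt{\kappa-1}}\Big)\|x_0-x_*\|^2.$$

Thus, under SO, the mean-square error cannot contract by an absolute constant per epoch indefinitely, however large $n$ is. Malinovsky and Richtárik (2022) state such a rate for both RR and SO, and the proposition rules out the SO version. Our bounds on rounds hold for both.

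## 7 Conclusion

We gave a compressed federated method with shuffled local epochs that converges linearly to the exact solution and allows partial participation. This answers the two questions raised by Malinovsky and Richtárik (2022). The heterogeneity term loses its factor $\sqrt\kappa$, and the resulting dependence on $\omega$, $M$, $\kappa$, $\zeta_*$ and $\varepsilon$ is optimal.

The lower bound concerns a cold start and the worst compressor allowed by Assumption 2, so particular compressors may permit fewer rounds. We have not closed the additive logarithmic gap, optimized the constants or run experiments.

# Supplementary materials

## A Basic Facts

**Fact 1.** If $\varphi$ is convex and $L'$-smooth, then $\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le2L'D_\varphi(x,y)\le L'^2\|x-y\|^2$.

**Fact 2.** We have $\nabla g_m^\lambda(y)=\lambda(y-p_m^\lambda(y))=\nabla g_m(p_m^\lambda(y))$. The conjugate of $g_m^\lambda$ is $g_m^*+\frac1{2\lambda}\|\cdot\|^2$. Hence $g_m^\lambda$ is $(1/L+1/\lambda)^{-1}$-smooth and $(1/\mu+1/\lambda)^{-1}$-strongly convex. For $\lambda\ge\mu$, it is therefore $L_\lambda$-smooth and $\frac\mu2$-strongly convex.

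**Fact 3** (Nesterov, 2004). On a smooth, strongly convex function with condition number $\kappa'$ and minimizer $p$, the accelerated gradient method satisfies $\|v_k-p\|^2\le(1+\kappa')(1-\kappa'^{-1/2})^k\|v_0-p\|^2$.

**Fact 4.** For $a>1$ and $t\ge0$,

$$\sum_{j\ge0}\min\{1,ta^{-j}\}\le\frac{2a}{a-1}\log(1+t).$$

This follows by telescoping $\log\frac{1+t}{1+t/a}\ge(1-\frac1a)\frac t{1+t}\ge\frac{a-1}{2a}\min\{1,t\}$.

## B General lemmas

### B.1 Proof of Lemma 1

(a) Let $u_m=\nabla g_m^\lambda(x_\lambda)$ and $u_m^*=\nabla g_m(x_*)$. Both families average to zero. By Fact 2, the points $p_m=x_\lambda-u_m/\lambda$ satisfy $\nabla g_m(p_m)=u_m$, and they average to $x_\lambda$. Jensen's inequality, strong convexity and the Cauchy–Schwarz inequality give

$$\begin{aligned}\mu\|x_\lambda-x_*\|^2&\le\frac1M\sum_m\langle u_m-u_m^*,p_m-x_*\rangle\\&=\frac1{\lambda M}\sum_m\langle u_m^*-u_m,u_m\rangle\le\frac{\zeta_*\sqrt{N_\lambda(x_\lambda)}-N_\lambda(x_\lambda)}\lambda.\end{aligned}$$

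The right side is at most $\zeta_*^2/(4\lambda)$, which proves (a). It is also nonnegative, so $N_\lambda(x_\lambda)\le\zeta_*^2$.

(b) We have $N_\lambda(y)\le\frac2M\sum_m\|\nabla g_m^\lambda(y)-u_m\|^2+2\zeta_*^2$. Apply Fact 1 with the arguments in either order, and use $L_\lambda\le\lambda$ and $D_{f^\lambda}(y,x_\lambda)=\Delta_\lambda(y)$.

(c) Fix $m$, and let $p=p_m^\lambda(y)$ and $u=\nabla g_m^\lambda(y)$. Then

$$g_m^{2\lambda}(y)\le g_m(p)+\lambda\|p-y\|^2=g_m^\lambda(y)+\frac{\|u\|^2}{2\lambda}.$$

Averaging and using $\min f^{2\lambda}\ge\min f^\lambda$ gives the first claim.

For the second, put $y'=y-u/(2\lambda)$. Then $2\lambda(y'-p)=u=\nabla g_m(p)$, so $\nabla g_m^{2\lambda}(y')=u$. By smoothness, $\|\nabla g_m^{2\lambda}(y)-u\|\le\frac{L_{2\lambda}}{2\lambda}\|u\|$. Square this, use $L_{2\lambda}\le2\lambda$, and average. ∎

### B.2 Proof of Lemma 2

The argument follows Mishchenko et al. (2020) and Malinovsky et al. (2021). Write $p=p_m^\lambda(y)$, $\mu'=\mu+\lambda$ and $L'=L+\lambda$. Step (5) is a gradient step on $\varphi_{\pi_i}$, where

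$$\varphi_j(v)=f_{m,j}(v)+\langle\nabla g_m(v^0)-\nabla f_{m,j}(v^0),v\rangle+\frac\lambda2\|v-y\|^2$$

is $L'$-smooth and $\mu'$-strongly convex. The vectors $d_j=\nabla\varphi_j(p)$ are obtained by centering the vectors $\nabla f_{m,j}(p)-\nabla f_{m,j}(v^0)$. Thus $\sum_jd_j=0$ and $\frac1n\sum_j\|d_j\|^2\le L'^2\|v^0-p\|^2$.

Set $p^i=p-\gamma\sum_{j<i}d_{\pi_j}$, so that $p^0=p^n=p$. Then

$$\mathbb E\|p^i-p\|^2\le\gamma^2\nu L'^2\|v^0-p\|^2.$$

For an arbitrary order, this holds surely by the Cauchy–Schwarz inequality. Under RR, it holds because the cross terms have nonpositive expectation.

For $\varphi=\varphi_{\pi_i}$, the three-point identity reads

$$\langle\nabla\varphi(v^i)-\nabla\varphi(p),v^i-p^i\rangle=D_\varphi(p^i,v^i)+D_\varphi(v^i,p)-D_\varphi(p^i,p).$$

Expanding the square and using Fact 1, strong convexity and $\gamma L'\le1$, we get

$$\|v^{i+1}-p^{i+1}\|^2\le(1-\gamma\mu')\|v^i-p^i\|^2+\gamma L'\|p^i-p\|^2.$$

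With $a=(1-\gamma\mu')^n$, unrolling gives

$$\mathbb E\|v^n-p\|^2\le\Big(a+(1-a)\frac{\gamma^2\nu L'^3}{\mu'}\Big)\|v^0-p\|^2=\frac{1+a}2\|v^0-p\|^2.$$

Since $a\le\exp\big(-n/\sqrt{2\nu\kappa_\lambda^3}\big)$, iterating over epochs proves the lemma. ∎

## C Analysis of Algorithm 1

### C.1 Proof of Theorem 1

Condition on the past before iteration $t$. We drop the index $t$ and mark the next iterates by $+$. Write $F=f^\lambda$, $\Delta=\Delta_\lambda$, $N=N_\lambda(y)$, $H=H_\lambda(w,h)$ and

$$D_*=D_F(x_\lambda,y),\qquad D_w=D_F(w,y),\qquad D_x=D_F(x,y).$$

By (6), $\theta\le\alpha\le\frac18$ and $\frac{4\theta^2}\mu=\frac1{16L_\lambda}$.

Decompose $G=\nabla F(y)+b+\xi$, where $b=\frac1M\sum_mu_m-\nabla F(y)$ is the error of the local solvers. By (4) and Fact 2,

$$\mathbb E\|b\|^2\le\mathcal E:=\frac1M\sum_m\mathbb E\|u_m-\nabla g_m^\lambda(y)\|^2\le\frac{\mu N}{100\lambda}.\tag{8}$$

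Given the vectors $u_m$, the compression error $\xi$ has mean zero. By independence of the compressor calls,

$$\mathbb E\|\xi\|^2\le\frac\omega{rM}\cdot\frac1M\sum_m\mathbb E\|u_m-h_m\|^2.\tag{9}$$

**Step 1: the server update.** Smoothness gives

$$F(x^+)\le F(y)+\theta\langle\nabla F(y),z^+-z\rangle+\frac\mu{128}\|z^+-z\|^2.$$

We split the inner product as

$$\langle\nabla F(y),z^+-z\rangle=\langle\nabla F(y),x_\lambda-z\rangle+\langle G,z^+-x_\lambda\rangle-\langle b+\xi,z^+-x_\lambda\rangle.$$

For the first part, $\theta(x_\lambda-z)=\theta x_\lambda+\alpha w+(1-\theta-\alpha)x-y$. Hence

$$F(y)+\theta\langle\nabla F(y),x_\lambda-z\rangle=\theta(F(x_\lambda)-D_*)+\alpha(F(w)-D_w)+(1-\theta-\alpha)(F(x)-D_x).$$

For the second part, $\theta G=\frac\mu4\big[(1-\theta)(z-z^+)+\theta(y-z^+)\big]$. Hence

$$\theta\langle G,z^+-x_\lambda\rangle\le\frac\mu8\Big[(1-\theta)\|z-x_\lambda\|^2+\theta\|y-x_\lambda\|^2-\|z^+-x_\lambda\|^2-(1-\theta)\|z^+-z\|^2\Big].$$

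For the third part, write $z^+-x_\lambda=(z^+-z)+(z-x_\lambda)$. Young's inequality and $\mathbb E\xi=0$ give

$$-\theta\,\mathbb E\langle b+\xi,z^+-x_\lambda\rangle\le\frac{4\theta^2}\mu\mathbb E\|b+\xi\|^2+\frac\mu{16}\mathbb E\|z^+-z\|^2+\frac{4\theta}\mu\mathbb E\|b\|^2+\frac{\theta\mu}{16}\|z-x_\lambda\|^2.$$

Now add these bounds. The total coefficient of $\|z^+-z\|^2$ is at most $\mu(\frac1{128}+\frac1{16}-\frac7{64})<0$. Strong convexity gives $\frac\mu8\|y-x_\lambda\|^2\le\frac12D_*$. Also $\mathbb E\langle b,\xi\rangle=0$ and $1-\theta-\alpha\ge\alpha$. Therefore

$$\begin{aligned}\mathbb E\Big[\Delta(x^+)+\frac\mu8\|z^+-x_\lambda\|^2\Big]\le{}&(1-\theta-\alpha)\Delta(x)+\alpha\Delta(w)+\Big(1-\frac\theta2\Big)\frac\mu8\|z-x_\lambda\|^2\\&-\frac\theta2D_*-\alpha(D_w+D_x)+\frac{5\theta}\mu\mathcal E+\frac{\mathbb E\|\xi\|^2}{16L_\lambda}.\end{aligned}$$

**Step 2: the anchor.** Let $\beta=2+\theta/\alpha\le3$. We add the identity

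$$\beta\,\mathbb E\Delta(w^+)=\Big(\beta-\alpha-\frac\theta2\Big)\Delta(w)+\Big(\alpha+\frac\theta2\Big)\Delta(x).$$

The coefficient of $\Delta(x)$ becomes $1-\theta/2$. That of $\Delta(w)$ becomes $\beta-\theta/2\le(1-\theta/6)\beta$. For $\Phi=\Psi-c_\lambda H$, we obtain

$$\mathbb E\Phi^+\le\Big(1-\frac\theta6\Big)\Phi-\frac\theta2D_*-\alpha(D_w+D_x)+\frac{5\theta}\mu\mathcal E+\frac{\mathbb E\|\xi\|^2}{16L_\lambda}.\tag{10}$$

**Step 3: the compression error.** We show that

$$\mathbb E\Psi^+\le\Big(1-\frac\theta6\Big)\Psi-\frac\theta2D_*+\frac{\theta N}{8\lambda}.\tag{11}$$

*Case $\lambda\le\mu M$.* Here $h=0$, $\Psi=\Phi$, $\alpha=\theta$ and $\frac\omega{rM}\le\frac\mu{1024\,\theta\lambda}$. By (8) and Minkowski's inequality, $\frac1M\sum_m\mathbb E\|u_m\|^2\le(1.1)^2N\le2N$. So (8) and (9) give

$$\frac{5\theta}\mu\mathcal E+\frac{\mathbb E\|\xi\|^2}{16L_\lambda}\le\frac{\theta N}{20\lambda}+\frac{\theta N}{128\lambda},$$

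and (11) follows from (10).

*Case $\lambda>\mu M$.* Here $\frac\omega r\le\frac1{1024\,\alpha}$ and $c_\lambda=\frac1{1024\,L_\lambda M\alpha^2}$. In (9), split $u_m-h_m$ through $\nabla g_m^\lambda(y)$ and $\nabla g_m^\lambda(w)$. Fact 1 yields

$$\frac{\mathbb E\|\xi\|^2}{16L_\lambda}\le\frac{3\alpha c_\lambda}{16}\big(\mathcal E+2L_\lambda D_w+H\big).\tag{12}$$

Next we track the shifts. Given $u_m$, we have $\mathbb Eq_m=u_m-h_m$ and $\mathbb E\|q_m\|^2\le(1+\omega/r)\|u_m-h_m\|^2$. Since $\alpha(1+\omega/r)\le1$, every fixed vector $a$ satisfies, conditionally on $u_m$,

$$\begin{aligned}\mathbb E\|h_m^+-a\|^2&\le\|h_m-a\|^2+2\alpha\langle h_m-a,u_m-h_m\rangle+\alpha\|u_m-h_m\|^2\\&=(1-\alpha)\|h_m-a\|^2+\alpha\|u_m-a\|^2.\end{aligned}$$

Taking $a=\nabla g_m^\lambda(w)$ and averaging gives

$$\mathbb EH_\lambda(w,h^+)\le(1-\alpha)H+\alpha(2\mathcal E+4L_\lambda D_w).$$

Fact 1 also gives $H_\lambda(x,h^+)\le2H_\lambda(w,h^+)+8L_\lambda(D_w+D_x)$. The anchor moves to $x$ independently with probability $\alpha/2$, so

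$$\begin{aligned}\mathbb EH^+&\le\Big(1+\frac\alpha2\Big)\mathbb EH_\lambda(w,h^+)+4\alpha L_\lambda(D_w+D_x)\\&\le\Big(1-\frac\alpha2\Big)H+3\alpha\mathcal E+9\alpha L_\lambda(D_w+D_x).\end{aligned}$$

Together with (12), this gives

$$c_\lambda\mathbb EH^++\frac{\mathbb E\|\xi\|^2}{16L_\lambda}\le\Big(1-\frac\alpha4\Big)c_\lambda H+4\alpha c_\lambda\mathcal E+10\alpha c_\lambda L_\lambda(D_w+D_x).$$

We have $c_\lambda\le\frac1{16L_\lambda}=\frac{4\theta^2}\mu$, so $10c_\lambda L_\lambda\le1$ and $4\alpha c_\lambda\le\theta/\mu$. When we combine this with (10), the terms $D_w$ and $D_x$ have nonpositive coefficients. The terms containing $\mathcal E$ total at most $6\theta\mathcal E/\mu\le\theta N/(8\lambda)$. Since $\alpha\ge\theta$, (11) follows.

**Step 4: conclusion.** Lemma 1(b) gives $\frac{\theta N}{8\lambda}\le\frac\theta2D_*+\frac{\theta\zeta_*^2}{4\lambda}$. Hence

$$\mathbb E\Psi^+\le\Big(1-\frac\theta6\Big)\Psi+\frac{\theta\zeta_*^2}{4\lambda}.$$

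Taking full expectations and summing the geometric series proves the theorem. ∎

### C.2 Proof of Corollary 1

We have $V_\lambda(w_K,h_K)\le\Psi_K$. Since $\frac\mu8\|v-x_\lambda\|^2\le\frac12\Delta_\lambda(v)$, we also have $\Psi_0\le5V_\lambda(v,h_0)$. The first claim follows from $5(1-\theta/6)^K\le5e^{-8}<1/500$.

The algorithm uses $Kr$ rounds, and

$$Kr=\mathcal O\Big(\frac1\theta+\omega\,\frac\alpha\theta\min\Big\{1,\frac\lambda{\mu M}\Big\}\Big),\qquad\frac\alpha\theta=\max\Big\{1,\sqrt{\frac{L_\lambda}{\mu M}}\Big\}.$$

If $L_\lambda\le\mu M$, the coefficient of $\omega$ is $\min\{1,\lambda/(\mu M)\}$. Otherwise it is $\sqrt{L_\lambda/(\mu M)}$, which is then at most $\lambda/(\mu M)$. This proves (7). ∎

## D Analysis of Algorithm 2

### D.1 Proof of Theorem 2

The shifts stay zero as long as $\lambda\le\mu M$, so Corollary 1 applies to every stage.

We first bound the effect of doubling $\lambda$. Let $(v,h)$ be the current pair and let $N=N_\lambda(v)$. By Lemma 1(c) and $c_{2\lambda}L_{2\lambda}\le\frac1{16}$,

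$$V_{2\lambda}(v,h)\le\Delta_\lambda(v)+\frac N{2\lambda}+2c_{2\lambda}H_\lambda(v,h)+\frac N{16\lambda}.$$

If $\lambda>\mu M$, then $c_{2\lambda}\le c_\lambda$. If $\lambda\le\mu M$, then $h=0$, so $H_\lambda(v,h)=N$, and $2c_{2\lambda}\le\frac1{8\mu M}\le\frac1{8\lambda}$. In both cases, Lemma 1(b) gives

$$V_{2\lambda}(v,h)\le\Delta_\lambda(v)+2c_\lambda H_\lambda(v,h)+\frac{3N}{4\lambda}\le4V_\lambda(v,h)+\frac{3\zeta_*^2}{2\lambda}.\tag{13}$$

Let $W_j$ be the value of $\lambda\,\mathbb EV_\lambda(v,h)$ after $j$ stages, where $\lambda$ is the parameter of stage $j$, and $\lambda=\mu$ for $j=0$. By Corollary 1 and (13), stages in both loops satisfy

$$W_{j+1}\le\frac{8W_j+3\zeta_*^2}{500}+\frac32\zeta_*^2\le\frac12W_j+2\zeta_*^2.$$

Since $f^\mu$ is $\mu$-smooth, Lemma 1(a) gives

$$W_0\le\frac{\mu^2}2\|x_0-x_\mu\|^2\le\mu^2\|x_0-x_*\|^2+\frac{\zeta_*^2}4.$$

By induction, $W_j\le2^{-j}\mu^2\|x_0-x_*\|^2+4\zeta_*^2$. Finally, for $\lambda=2^S\mu$,

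$$\mathbb E\|\hat x-x_*\|^2\le\frac8\mu\mathbb E\Delta_\lambda(\hat x)+2\|x_\lambda-x_*\|^2\le\frac{8W_{S_0+S}+\zeta_*^2/2}{2^S\mu^2}.$$

Substituting the bound on $W_{S_0+S}$ completes the proof. ∎

### D.2 Proof of Corollary 2

With the stated $S_0$ and $S$, each term in Theorem 2 is at most $\varepsilon/2$.

By (7), the first loop costs $\mathcal O((1+\omega/M)\log(R^2/\varepsilon))$ rounds. If $Z\le1$, then $S=\mathcal O(1)$ and the second loop costs $\mathcal O(1+\omega/M)$ rounds. If $Z>1$, then $2^S\le134Z^2$, and Fact 4 gives

$$\sum_{s=1}^S\sqrt{\min\{\kappa,2^s\}}=\mathcal O(A),\qquad\sum_{s=1}^S\min\Big\{1,\frac{2^s}M\Big\}=\mathcal O\Big(\log\Big(1+\frac{Z^2}M\Big)\Big).$$

These bound the sums of the first two terms of (7). A sum of minima is at most the minimum of the sums, so the third term contributes $\mathcal O(\omega\min\{A/\sqrt M,Z^2/M\})$. This proves the bound on rounds.

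The same sums show that there are $\mathcal O(\log(R^2/\varepsilon)+A)$ iterations, each with one local solve. We have $\kappa_\lambda\le\kappa$ and $\log(100\lambda/\mu)=\mathcal O(\log(2+Z))$, so Lemma 2 gives (a).

For (b), Fact 3 shows that (4) takes $\mathcal O(\sqrt{\kappa_\lambda}\log(2\kappa+Z))$ full local gradients. A stage has $\mathcal O(\sqrt{L_\lambda/\mu})$ iterations, and $L_\lambda\kappa_\lambda\le2L$. Each stage therefore takes $\mathcal O(\sqrt\kappa\log(2\kappa+Z))$ passes. ∎

## E Analysis of the lower bounds

### E.1 A chain split between two operators

The hard function is Nesterov's quadratic chain, split into even and odd links as in Arjevani and Shamir (2015). He et al. (2023) use such chains with compression. To avoid a span assumption, we adapt the idea of simulating adaptive queries by Gaussian Krylov spaces (Chewi et al., 2023).

Let $d$ be even, and index coordinates by the cycle $\mathbb Z_d$. Let $\mathsf a$ be the permutation matrix that swaps $2j$ with $2j+1$ for all $j$. Let $\mathsf b$ swap $2j-1$ with $2j$. Then $\mathcal L=2I-\mathsf a-\mathsf b$ is the Laplacian of the cycle.

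**Lemma 3.** Let $\chi>0$, and let $(I+\chi\mathcal L)u$ be a positive multiple of $e_0$.

(a) $\chi\langle u,\mathcal Lu\rangle\le\|u\|^2$.

(b) Let $U$ be a Haar-random orthogonal matrix. A procedure receives $Ue_0$ and makes at most $J$ adaptive queries to $x\mapsto U\mathsf aU^\top x$ and $x\mapsto U\mathsf bU^\top x$. Suppose that the queries form at most $k$ consecutive phases, each using only one of the two operators. If $d\ge68(2k+1)^2(J+1)^2$, then its output satisfies

$$\mathbb E\|\hat x-Uu\|^2\ge\frac14\exp\Big(-\frac{4k+2}{\sqrt\chi}\Big)\|u\|^2.$$

*Proof.* Define $\rho\in(0,1)$ by $\rho+1/\rho=2+1/\chi$. Since $2\cosh s-2\ge s^2$, we have $\log(1/\rho)\le\chi^{-1/2}$. Substitution shows that $u_j$ is a fixed positive multiple of $\rho^j+\rho^{d-j}$ for $0\le j\le d$. In particular, $\rho\le u_{j+1}/u_j\le1/\rho$ around the whole cycle.

(a) The ratio bound gives $(u_{j+1}-u_j)^2\le(\rho+1/\rho-2)u_ju_{j+1}=u_ju_{j+1}/\chi$. Sum over $j$.

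(b) We may assume that the procedure is deterministic and makes exactly $J$ queries. Let $\mathcal W$ be the set of the $2k+1$ alternating products of $\mathsf a$ and $\mathsf b$ of length at most $k$, including $I$. They send each $e_j$ to the $2k+1$ distinct basis vectors within cyclic distance $k$ of $j$.

*Revealing $U$ gradually.* We maintain a subspace $V$, initially $\operatorname{span}(e_0)$, with two properties:

- The revealed information includes $U|_V$ and determines all answers so far.
- Given that information, $U$ is uniform among the orthogonal maps with this restriction.

Let the next query be $x$, addressed to $\mathsf s\in\{\mathsf a,\mathsf b\}$. Using only the revealed information, choose a unit vector $x'\perp UV$ with $x\in UV+\mathbb Rx'$. Then $U^\top x'$ is conditionally uniform on the unit sphere of $V^\perp$. Multiply it by an independent chi variable with $d-\dim V$ degrees of freedom, and add an independent standard Gaussian vector of $V$. The result $\eta$ is a standard Gaussian vector of $\mathbb R^d$, independent of everything revealed before.

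Reveal $\eta$. This determines $U$ on $V'=V+\mathbb R\eta$, which contains $U^\top x$. Then reveal $U$ on $V'+\mathsf sV'$, and take this as the new $V$. The answer $U\mathsf sU^\top x$ is now determined, and invariance of the Haar measure preserves the second property.

Treat the output as one more query, without applying an operator. Since $\mathsf s^2=I$, a whole phase increases the length of the products by at most one. Hence

$$U^\top\hat x\in\operatorname{span}\{\mathsf we_0,\ \mathsf w\eta_i:\ \mathsf w\in\mathcal W,\ 1\le i\le J+1\},$$

where the $\eta_i$ are independent standard Gaussian vectors.

*Distance to this span.* Let $\Pi$ project onto the coordinates at cyclic distance more than $k$ from $0$. Then $\Pi\mathsf we_0=0$ for all $\mathsf w\in\mathcal W$. Let $\Gamma$ be the matrix with the $J'=(2k+1)(J+1)$ columns $\mathsf w\eta_i$. Let $P$ be the orthogonal projection onto the column space of $\Pi\Gamma$. Then

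$$\|\hat x-Uu\|^2\ge\|\Pi u\|^2-\|P\Pi u\|^2.$$

For distinct $\mathsf w,\mathsf w'\in\mathcal W$, we have $\operatorname{tr}(\mathsf w^\top\Pi\mathsf w')=0$. So the matrix $\Gamma^\top\Pi\Gamma$ has mean $(d-2k-1)I\succeq\frac{3d}4I$. Each of its entries has variance at most $2d$. By Markov's inequality for the squared Frobenius norm of the deviation, its smallest eigenvalue is at least $d/2$, except with probability at most $32J'^2/d$.

When this eigenvalue bound holds, $\|P\Pi u\|^2\le\frac2d\|\Gamma^\top\Pi u\|^2$. Also $\mathbb E\|\Gamma^\top\Pi u\|^2=J'\|\Pi u\|^2$. Therefore

$$\mathbb E\|P\Pi u\|^2\le\frac{32J'^2+2J'}d\|\Pi u\|^2\le\frac12\|\Pi u\|^2.$$

Finally, shifting the window $\{-k,\dots,k\}$ by $2k+1$ gives a disjoint window. The ratio bound then yields $\|\Pi u\|^2\ge\rho^{4k+2}\|(I-\Pi)u\|^2$. Hence $\|\Pi u\|^2\ge\frac12\rho^{4k+2}\|u\|^2$, which proves (b). ∎

### E.2 Proof of Theorem 3

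By translation, take $x_0=0$. In every instance below, $f_{m,i}=g_m$ for all $i$. The instance is drawn independently of the erasures and of the method's randomness. The accuracy guarantee then also holds on average over this draw. We call a message *delivered* if it is not erased.

Let $\psi$ be the probability that a given client has no delivered message in $T$ rounds. For $\omega>0$, we have $\psi=(\omega/(\omega+1))^T\ge e^{-T/\omega}$.

**Step 1: a common minimizer.** Let every client have $g_m(x)=\frac\mu2\|x-\sigma Re_0\|^2$, with one uniform sign $\sigma$. Then $\zeta_*=0$. With probability $\psi^M$ nothing is delivered, and the output is independent of $\sigma$. Hence $\varepsilon\ge\psi^MR^2$, which gives

$$T\ge\frac\omega M\log\frac{R^2}\varepsilon.\tag{14}$$

**Step 2: estimating a mean.** Draw $\tau$ uniformly from $[0,1]$. Given $\tau$, draw independent Bernoulli$(\tau)$ variables $B_m$, and let

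$$g_m(x)=\frac\mu2\Big\|x-(2B_m-1)\frac\zeta\mu e_0\Big\|^2.$$

Every realization has $\zeta_*\le\zeta$ and $\|x_*\|\le\zeta/\mu\le R$.

Condition on the erasures and on the method's randomness. Suppose that $j$ clients have at least one delivered message. The output depends only on their bits. Given those bits, $\tau$ has a Beta posterior, whose expected variance is $\frac1{6(j+2)}$. Also $\mathbb E[\tau(1-\tau)]=\frac16$. The expected posterior variance of $\sum_mB_m$ is therefore

$$\frac{M-j}6+\frac{(M-j)^2}{6(j+2)}=\frac{(M-j)(M+2)}{6(j+2)}.$$

So the conditional mean-square error is at least $\frac{2\zeta^2}{3\mu^2}\cdot\frac{M-j}{M(j+2)}$. This expression is convex in $j$, and $\mathbb Ej=M(1-\psi)$. By Jensen's inequality,

$$\varepsilon\ge\frac{2\zeta^2}{3\mu^2}\cdot\frac\psi{M(1-\psi)+2}.$$

Rearranging, and using $Z\ge6$ and $M\ge2$, we get

$$\psi\le\frac{M+2}{M+2Z^2/3}\le\Big(1+\frac{Z^2}{4M}\Big)^{-1}.$$

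Consequently,

$$T\ge1\qquad\text{and}\qquad T\ge\frac\omega4\log\Big(1+\frac{Z^2}M\Big).\tag{15}$$

**Step 3: the chain.** Let $\kappa'=\min\{\kappa,Z^2/16\}\ge2$, and fix an integer $1\le\ell\le M/2$. Set $\mathsf s_m=\mathsf a$ for $\ell$ clients and $\mathsf s_m=\mathsf b$ for another $\ell$ clients. We call these $2\ell$ clients *special*. For the remaining clients, set $\mathsf s_m=I$. With a Haar-random $U$, define

$$g_m(x)=\frac\mu2\|x\|^2+\frac{\mu(\kappa'-1)}4\big\langle x,U(I-\mathsf s_m)U^\top x\big\rangle-\mu s\langle Ue_0,x\rangle.\tag{16}$$

The Hessians have eigenvalues in $\{\mu,\kappa'\mu\}$, so Assumption 1 holds. The solution is $x_*=Uu$, where

$$(I+\chi\mathcal L)u=se_0,\qquad\chi=\frac{\ell(\kappa'-1)}{2M}.$$

Choose $s>0$ so that $\|u\|^2=\zeta^2/(\mu^2\kappa')\le R^2$.

The gradients $\nabla g_m(x_*)$ average to zero. They differ from the vectors $\frac{\mu(\kappa'-1)}2U(I-\mathsf s_m)u$ by a common vector. Using $(I-\mathsf s_m)^2=2(I-\mathsf s_m)$ and Lemma 3(a), we obtain

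$$\zeta_*^2\le\frac{\mu^2(\kappa'-1)^2}{4M}\sum_m\|(I-\mathsf s_m)u\|^2=\mu^2(\kappa'-1)\,\chi\langle u,\mathcal Lu\rangle\le\zeta^2.$$

So the instance is admissible.

Given $Ue_0$, any oracle call of a special client can be answered with one query to $U\mathsf s_mU^\top$. This includes proximal calls: since $\mathsf s_m^2=I$, the inverse of an invertible combination of $I$ and $\mathsf s_m$ is again such a combination. The other clients need no queries.

Condition on the erasures. Let $Y$ be the number of rounds in which some special client's message is delivered. Cut time after each such round, which gives $Y$ periods. Later queries do not affect the output. Within a period, the special clients cannot influence one another or the server until its final delivery. We can therefore simulate a period by running all $\mathsf a$-clients first and all $\mathsf b$-clients second.

Thus Lemma 3(b) applies with $k=2Y\le2T$ and $J=MTQ$, once $d$ is large enough. Moreover, $\mathbb EY\le T\min\{1,2\ell/(\omega+1)\}$. Jensen's inequality gives

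$$\varepsilon\ge\frac{\zeta^2}{4\mu^2\kappa'}\exp\Big(-\frac{8\,\mathbb EY+2}{\sqrt\chi}\Big).$$

We claim that $\sqrt{\kappa'-1}\,\log\frac{Z^2}{4\kappa'}\ge A/5$. If $\kappa'=Z^2/16$, the left side is at least $\frac{\log4}{4\sqrt2}Z\ge A/5$. Otherwise $\kappa'=\kappa$ and $t=Z/\sqrt\kappa\ge4$, and the claim follows from $\log(t^2/4)\ge\frac12\log(1+t)$. Hence

$$8T\min\Big\{1,\frac{2\ell}{\omega+1}\Big\}+2\ge\frac A5\sqrt{\frac\ell{2M}}.\tag{17}$$

**Step 4: combining the bounds.** Take $\ell=\lfloor M/2\rfloor\ge M/3$ in (17). Since $T\ge1$, this gives $T\ge A/130$.

If $Z^2\ge M$, then (15) gives $\omega+1\le7T$. Taking $\ell=1$ in (17), we get

$$30T\ge16T+2(\omega+1)\ge\frac{\omega A}{8\sqrt M}.$$

If $Z^2<M$, then (15) gives $T\ge\omega Z^2/(8M)$.

Together with (14) and (15), this shows that $T$ is at least a constant multiple of each of the four terms in (2). ∎

### E.3 Proof of Proposition 1

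Take $x_0=0$. Let the $n$ components have the form (16) with $\kappa'=\kappa$ and $s=1$. Half of them use $\mathsf a$ and half use $\mathsf b$, so that $\chi=(\kappa-1)/4$. With probability $\binom n{n/2}^{-1}\ge2^{-n}$, the shuffle places all $\mathsf a$-components before all $\mathsf b$-components. This event is independent of $U$. On it, $E$ passes consist of at most $2E$ phases. Lemma 3(b) gives the stated bound on average over $U$, and hence for some $U$. ∎
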